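# The Number of Epochs in Perceptron Learning by Constrained Steepest Descent

Claude

*Autonomous unpublished manuscript*

**Abstract** — *Perantonis and Virvilis proved that constrained steepest descent, with exactly computed directions, trains a perceptron or detects inseparability in finitely many epochs. They raised the hypothesis that it runs in polynomial time on separable problems. We determine the worst case: for $N$ inputs and $P\ge 3N$ patterns it is $(\Theta(P/N))^{\lfloor N/2\rfloor+1}$ epochs. The upper bound holds for all training sets, including inseparable and degenerate ones. The lower bound is attained, for suitable initial weights and offsets, by bounded patterns that are separable with a constant margin. In particular, the hypothesis is false. We then consider $P\ge N\ge2$ independent random patterns, where $\kappa\ge1$ bounds the mean norm of each input and the densities of its one-dimensional projections. The expected number of epochs is at most $\kappa^7P^9\exp(O(\sqrt{N\log N\log P}))$, however the initial weights are chosen. It is polynomial in $P$ and $\kappa$ when $N=O(\log P)$.*

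**Keywords** — Perceptron, linear separability, feasible directions, worst-case complexity, smoothed analysis.

## 1 INTRODUCTION

Training a single-layered perceptron amounts to solving a system of linear inequalities. The perceptron rule (Rosenblatt, 1962) solves it with a number of corrections controlled by the margin (Novikoff, 1962), but does not stop on inseparable data. Methods that move along the faces of polytopes in weight space have a natural stopping criterion. Bobrowski and Niemiro (1984) follow edges. Perantonis and Virvilis (2000) follow the steepest direction that keeps all correctly classified patterns correct. We call their method CSD, for constrained steepest descent.

Their main theorem says that, on non-degenerate data, CSD stops after finitely many epochs and separates the patterns whenever this is possible. The counting behind it gives about $P^{N+1}$ epochs for $P$ patterns with $N$ inputs. Their simulations needed far fewer, and they asked for a proof of polynomial running time on separable problems.

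The closest related work concerns the gravitational method of linear programming, which follows steepest feasible directions of one objective in one polyhedron (Chang & Murty, 1989). Morin, Prabhu and Zhang (2001) proved that it can take exponential time. In CSD both the objective and the polyhedron change during learning, and both are dictated by the patterns. We know of no matching bounds for this process, and of no analysis of it on random data. Linear programming itself has polynomial algorithms (Khachiyan, 1979), a simplex rule of polynomial smoothed complexity (Spielman & Teng, 2004), and strongly polynomial algorithms (see Li, Tang, & Fang, 2026, who credit the first to OpenAI). Those results concern other algorithms. They give no bound for CSD, and we do not improve their running times.

In this paper we replace the finiteness theorem by quantitative statements about the same algorithm.

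- On every training set, CSD needs $O(P^{\lfloor N/2\rfloor+1})$ epochs for fixed $N$, and ends with a solution or a certificate of inseparability. Non-degeneracy is not required (Theorem 1).
- This order is attained, for suitable initial weights and offsets, on non-degenerate problems that the perceptron rule solves from zero weights with at most 225 corrections. For even $N$, already $3N/2$ patterns and a suitable initial vector force $2^{N/2}/3$ epochs for all offsets in $(0,1]$ (Theorem 2).
- If the patterns are independent, with mean norms and projection densities bounded by a polynomial in $N$, and $P\ge N$ is polynomial in $N$, then the expected number of epochs is $\exp(O(\sqrt N\log N))$ (Theorem 3). This covers inputs in the unit ball after a Gaussian perturbation of inverse polynomial size. Perantonis and Virvilis suggested small random perturbations only as a way to remove degeneracies.

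Section 2 fixes the terminology and section 3 describes the algorithm. Section 4 proves the upper bound and section 5 shows that it is sharp. Random patterns are treated in section 6, and section 7 concludes.

## 2 TERMINOLOGY AND BACKGROUND

### 2.1 Weight Space

An input $x_p\in\mathbb R^N$ with target $T_p\in\{0,1\}$ is represented by the pattern $d_p=(2T_p-1)(x_p,1)\in\mathbb R^{N+1}$. Each pattern has an *offset* $\epsilon_p>0$. At a weight vector $W$, the pattern is

- *BR* (bit right) if $d_p\cdot W\ge\epsilon_p$;
- *active* if $d_p\cdot W=\epsilon_p$;
- *BW* (bit wrong) if $d_p\cdot W<\epsilon_p$.

The training set is *separable* if some $W$ has $d_p\cdot W>0$ for all $p$. Equivalently, some $W$ makes all patterns BR. The set is *non-degenerate* if any $N+1$ patterns are linearly independent. The negative gradient of the perceptron cost function is

$$c=\sum_{p\ \mathrm{BW}}d_p .$$

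All norms are Euclidean.

### 2.2 Counting Faces and Cells

By the upper bound theorem (McMullen, 1970), a polytope of dimension $D$ with at most $n$ facets has no more faces of any dimension than the dual cyclic polytope with $n$ facets. The latter is simple and has at most $2\binom n{\lfloor D/2\rfloor}$ vertices, each lying in $2^D$ faces. Hence a polytope of dimension at most $N$, given by $n>N$ inequalities, has at most

$$2^{N+1}\binom n{\lfloor N/2\rfloor}\tag{1}$$

nonempty faces.

We also use the fact that $n$ hyperplanes cut $\mathbb R^D$ into at most $\sum_{i\le D}\binom ni\le(n+1)^D$ open cells (Edelsbrunner, 1987), and the inequality $\sum_{i\le m}\binom ni\le(en/m)^m$ for $1\le m\le n$.

## 3 TRAINING STRATEGY

At the current vector $W$, CSD does the following.

1. If no pattern is BW, it stops. Otherwise it computes the projection $v$ of $c$ onto the cone $\{v: d_p\cdot v\ge0\text{ for all active }p\}$. If $v=0$, it stops.
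2. It finds the supremum $n_R\in(0,\infty]$ of the steps $n$ for which all BR patterns remain BR at $W+nv$.
3. It replaces $W$ by $W+nv$, with $n$ chosen as follows.
   - *Fast Moving.* If the ray meets BW hyperplanes at steps smaller than $n_R$, let $n_W$ be the largest such step, and take any $n\in(n_W,n_R)$. The *midpoint rule* takes $n=(n_W+n_R)/2$ when $n_R$ is finite.
   - *Moving Near.* Otherwise take $n=n_R$.

Each update is an *epoch*. As in the original convergence theorem, the projection is computed exactly.

The *contact set* $I$ of an epoch consists of the active patterns with $d_p\cdot v=0$. These stay active throughout the step. The Kuhn–Tucker conditions for the projection give

$$v=c+\sum_{p\in I}\lambda_pd_p,\qquad \lambda_p\ge0.\tag{2}$$

Thus $v$ is the orthogonal projection of $c$ onto $\{d_p:p\in I\}^\perp$, and

$$c\cdot v=|v|^2,\qquad |v|\le|c|,\qquad |v-c|\le|c|.\tag{3}$$

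If $v\neq0$, some BW pattern therefore has $d_p\cdot v>0$. So $n_R=\infty$ always leads to Fast Moving, after which we return to step 1 as usual.

A *phase* is a maximal sequence of consecutive epochs that start with the same BW set. This set only shrinks, so there are at most $P$ phases. Every epoch of a phase, except possibly the last, is a Moving Near epoch.

## 4 PROOF OF CONVERGENCE

This section establishes two statements:

1. A contact set cannot occur twice in one phase.
2. Over all phases together, the epochs can be charged to the faces of $P$ polyhedra of dimension at most $N$.

### 4.1 A Single Phase

The first lemma is a quantitative form of Lemma 1 of Perantonis and Virvilis (2000). Its full strength is needed in section 6.

**Lemma 1:** If $v$ and $v'$ are the directions of consecutive epochs of a phase, then

$$0<|v-v'|^2\le|v|^2-|v'|^2.$$

Consequently, the epochs of a phase have distinct directions and distinct contact sets.

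**Proof:** The patterns in the first contact set are active when $v'$ is computed, so they satisfy $d_p\cdot v'\ge0$. By (2) and (3), $v\cdot v'\ge c\cdot v'=|v'|^2$. Expanding $|v-v'|^2$ gives the right-hand inequality. A pattern $q$ that blocks the first step has $d_q\cdot v<0\le d_q\cdot v'$, so $v\ne v'$. Hence $|v|$ strictly decreases during the phase. Finally, $c$ is fixed in a phase, so the contact set determines the direction. ∎

Since $v\ne0$, the span of a contact set is generated by at most $N$ patterns. Every run therefore has at most

$$P(P+1)^N\tag{4}$$

epochs.

### 4.2 All Phases

Applying the upper bound theorem to each phase separately would give the exponent $\lceil N/2\rceil+1$, which is too large for odd $N$. We use instead the sections that arise when halfspaces are inserted one at a time, as in incremental convex hull algorithms (Edelsbrunner, 1987). The additional point is that a face can be revisited only if the hyperplane of a newly learned pattern meets it.

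**Theorem 1:** For every training set, all positive offsets, every initial vector and all choices of Fast Moving steps, CSD stops after at most

$$1+2^{N+2}P\binom{P+N}{\lfloor N/2\rfloor}$$

epochs. If the set is separable, all patterns are then BR. Otherwise the last projection yields nonnegative coefficients, not all zero, of a vanishing linear combination of the patterns.

**Proof:** Number the patterns in the order in which they become BR. Put those that are BR initially first and those that never become BR last, and break ties arbitrarily. The BR set is then always an initial segment. Define

$$\Pi_p=\{W: d_p\cdot W=\epsilon_p,\ \ d_q\cdot W\ge\epsilon_q\text{ for all }q<p\}.$$

Call $(p,S)$ a *label* if, at some point of $\Pi_p$, the set of active patterns $q<p$ is exactly $S$.

Fix $p$ and choose one such point for each label. Intersect $\Pi_p$ with a large $N$-simplex in the hyperplane of $p$ that contains all the chosen points. The resulting polytope is given by at most $P+N$ inequalities, and the chosen points lie in the relative interiors of distinct faces. By (1), the total number of labels is at most $2^{N+1}P\binom{P+N}{\lfloor N/2\rfloor}$.

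In each epoch, mark a point $Y=W+nv$ with $n>0$ so small that the BW set is unchanged and the active set is exactly the contact set $I$. There are two kinds of epoch.

*The set $I$ has not occurred before.* At most one such epoch has $I=\emptyset$. For the others, let $p=\max I$. Then $Y\in\Pi_p$, so $(p,I\setminus\{p\})$ is a label. It determines $I$, and hence the epoch.

*The set $I$ has occurred before.* Let $Y'$ be the marked point of its latest previous occurrence. By Lemma 1 that occurrence belongs to an earlier phase. Let $p$ be the first pattern that is BW at $Y'$. Then $I\subseteq\{1,\dots,p-1\}$, and $p$ is BR at $Y$. The segment from $Y'$ to $Y$ therefore meets the hyperplane of $p$. At both endpoints, all patterns $q<p$ are BR and exactly those in $I$ are active. The same holds along the segment, so $(p,I)$ is a label.

This label determines the epoch. Indeed, $p$ identifies the phase of $Y'$, and $I$ identifies an epoch of that phase. The epoch in question is the next one with contact set $I$.

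Each label is thus charged at most twice, which proves the bound.

If the algorithm stops with BW patterns left, then $v=0$, and (2) reads

$$\sum_{p\ \mathrm{BW}}d_p+\sum_{p\in I}\lambda_pd_p=0.$$

This is the required combination. It excludes any $W$ with $d_p\cdot W>0$ for all $p$. ∎

## 5 SHARPNESS OF THE BOUND

We build a convex piecewise linear function whose graph has a valley with many bends. Patterns of one class form the walls of the valley. Patterns of the other class drive the weights along it.

The recursion is in the spirit of the deformed products of Amenta and Ziegler (1999), which give polytopes with shadows of maximal order. It uses iterated sawtooth functions, as in Yarotsky (2017). Rescaling coordinates to steer a steepest descent rule goes back to Goldfarb and Sit (1979). For even $N$, one passage through the valley falls short of Theorem 1 by a factor of order $P$, so we force repeated passages.

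### 5.1 A Winding Valley

Fix integers $m\ge2$ and $k\ge1$, and put $M=m^k$. Let $S$ and $G$ be the piecewise linear interpolants of

$$S(j/m)=j\bmod 2,\qquad G(j/m)=j^2\qquad(j=0,\dots,m),$$

with their first and last pieces extended to infinity. They have Lipschitz constants at most $m$ and $2m^2$, respectively. The function $G$ is the maximum of the $m$ affine functions $(2j+1)mt-j(j+1)$, $0\le j<m$.

For $0\le j\le m$ put

$$A_j(t,s)=2jmt-j^2+\begin{cases}s,&j\text{ even},\\1-s,&j\text{ odd}.\end{cases}$$

Then, for all real $t$ and $s$,

$$\max_jA_j(t,s)=G(t)+|s-S(t)|.\tag{5}$$

To see this, write $2jmt-j^2=(mt)^2-(mt-j)^2$. On the piece with nodes $j/m$ and $(j+1)/m$, the maximum is therefore attained by $A_j$ or $A_{j+1}$. Their average is $G(t)$, and half their difference is $\pm(s-S(t))$.

Let $u=(s_1,\dots,s_{k-1},r_1,\dots,r_{k-1})$. Put $s_0=t$, $r_0=r_k=0$ and $\omega_i=(6m^2)^{-i}$. Define

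$$F_i=G(s_{i-1})+|s_i-S(s_{i-1})|\quad(1\le i<k),\qquad F_k=G(s_{k-1}),$$

$$f_i=1+\omega_iF_i+r_i-r_{i-1},\qquad f(t,u)=\max_{1\le i\le k}f_i .$$

By (5), $f$ is the maximum of $k(m+1)-1$ affine functions $at+\beta\cdot u+b$. Each has $|a|\le1$, $|\beta|\le2$ and $5/6\le b\le1$.

The *valley* is the curve $\gamma(t)=(u^*(t),\varphi(t))$ given by

$$s_i^*=S^i(t),\qquad F_i^*=G(s_{i-1}^*),\qquad \varphi=1+\frac1k\sum_{i=1}^k\omega_iF_i^*,\qquad r_i^*=\sum_{j\le i}(\varphi-1-\omega_jF_j^*).$$

Here $S^i$ is the $i$-th iterate of $S$. Note that $\gamma(0)=(0,1)$.

**Lemma 2:** Let $\Lambda=7k^3/\omega_k$ and $t_j=j/M$.

(a) The curve $\gamma$ is $\Lambda$-Lipschitz.

(b) If $y\ge f(t,u)$, then $|(u,y)-\gamma(t)|\le\Lambda\,(y-\varphi(t))$.

(c) For $0<j<M$, we have $|\gamma(t_{j-1})-2\gamma(t_j)+\gamma(t_{j+1})|\ge1/\Lambda$.

**Proof:** (a) The functions $s_i^*$, $\omega_iF_i^*$, $\varphi$ and $r_i^*$ have Lipschitz constants at most $M$, $1$, $1$ and $2k$, respectively. Also $kM+2k^2+1\le\Lambda$.

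(b) Put $\chi=y-\varphi(t)$ and $\Delta_i=|s_i-s_i^*|$, with $\Delta_0=\Delta_k=0$. The Lipschitz bounds for $S$ and $G$ give

$$\Delta_i-3m^2\Delta_{i-1}\le F_i-F_i^*\le\Delta_i+3m^2\Delta_{i-1}.$$

Since $3m^2\omega_{i+1}=\omega_i/2$, it follows that

$$k\chi\ge\sum_i(f_i-\varphi)=\sum_i\omega_i(F_i-F_i^*)\ge\frac12\sum_i\omega_i\Delta_i\ge0.$$

Hence $\Delta_i\le2k\chi/\omega_i$ and $\omega_i|F_i-F_i^*|\le3k\chi$. The numbers $f_i-\varphi$ are at most $\chi$ and have a nonnegative sum, so $|f_i-\varphi|\le k\chi$. Therefore

$$|r_i-r_i^*|=\Big|\sum_{j\le i}\big(f_j-\varphi-\omega_j(F_j-F_j^*)\big)\Big|\le4k^2\chi.$$

Adding over the coordinates gives $(1+2k^2/\omega_k+4k^3)\chi\le\Lambda\chi$.

(c) By induction, $S^i$ maps each subinterval of $[0,1]$ between consecutive multiples of $m^{-i}$ affinely onto $[0,1]$. If $m$ divides $j$, then $k\ge2$ and the slope of $s_{k-1}^*$ changes sign at $t_j$. Its second difference there has absolute value $2/m$.

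Otherwise $F_1^*,\dots,F_{k-1}^*$ are affine on $[t_{j-1},t_{j+1}]$, and the values of $s_{k-1}^*$ at the three points are consecutive multiples of $1/m$. The second difference of $F_k^*$ is then $2$, and that of $\varphi$ is $2\omega_k/k$. Both $2/m$ and $2\omega_k/k$ exceed $1/\Lambda$. ∎

### 5.2 Following the Valley

Put

$$L=100\Lambda^2,\qquad \rho=L^{-4},\qquad \delta=2L^{-2}.$$

Write $W=(\tau,u,z,y)$ and $t=\tau/L$, where $y$ is the threshold weight. The scalar coordinate $z$ is present when $N=2k$ and omitted when $N=2k-1$.

Each affine piece $at+\beta\cdot u+b$ of $f$ gives an *ideal wall*: the pattern $(-a/L,-\beta,0,1)$ with offset $b$. All ideal walls are BR exactly when $y\ge f(t,u)$. The actual *walls* may be any patterns with last coordinate $1$ within distance $\rho$ of the ideal ones, with offsets within $\rho$ of the ideal offsets. All of them are BR and inactive at

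$$W_0=(0,0,0,1+2\delta).$$

The remaining patterns, called *drivers*, have last coordinate $-1$. We will arrange that, for an integer $1\le\nu\le m$ and a sign $\zeta=\pm1$,

$$c_y=-\nu,\qquad |c|\le5\nu,\qquad |c_u|\le\nu\rho,\qquad |c_\tau-\zeta|\le\nu\rho.\tag{6}$$

Suppose that (6) holds and only walls are active. The last coordinate of (2), together with (3), gives the first inequality below. The first coordinate of (2) then gives the second:

$$\sum_p\lambda_p=v_y-c_y\le5\nu,\qquad |v_\tau-\zeta|\le\frac{5\nu}L+6\nu\rho\le\frac12.\tag{7}$$

In particular $v\ne0$. We parametrize paths by the accumulated step $n$, which we call time.

**Lemma 3:** Consider a polygonal path from $W_0$, of duration at most $2mL$, along which $0\le t\le1$ and all walls are BR. Suppose that on each segment the velocity satisfies (2) and (3), with $c$ as in (6) and with $I$ a set of walls active throughout the segment. Then $|W|\le L^2$ and $|(u,y)|\le\Lambda+2$ along the path, and $t$ changes by less than $3/M$ on each segment.

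**Proof:** Let $\xi=W-(\tau,u^*(t),z,\varphi(t))$. Its $\tau$ and $z$ coordinates vanish, and initially $|\xi|=2\delta$.

As long as $|\xi|\le1$, we have $|(u,y)|\le\Lambda+2$, $|\tau|\le L$ and $|z|\le10m^2L$. Hence $|W|\le L^2$, and the slack $d_p\cdot W-\epsilon_p$ of each wall differs from its ideal value by at most $\rho(L^2+1)\le\delta$. This has two consequences.

First, $y+\delta\ge f(t,u)$. Lemma 2(b) gives $|\xi|-\delta\le\Lambda(\xi_y+\delta)$, so

$$\xi_y\ge|\xi|/\Lambda-2\delta.$$

Second, an active wall has ideal slack at most $\delta$ at $W$. Its ideal slack at $W-\xi$ is nonnegative, because $f(t,u^*)=\varphi$. Thus $d_p\cdot\xi\le\delta+\rho|\xi|$.

Combining these facts with (2), (6) and (7), we obtain

$$v\cdot\xi\le-\nu\xi_y+\nu\rho|\xi|+5\nu(\delta+\rho|\xi|)\le\nu\big(-|\xi|/\Lambda+7\delta+6\rho|\xi|\big).$$

By Lemma 2(a) and (7), the point $\gamma(t)$ moves with speed at most $2\Lambda/L=1/(50\Lambda)$. Therefore, almost everywhere,

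$$\frac12\frac{d}{dn}|\xi|^2\le v\cdot\xi+\frac{|\xi|}{50\Lambda}\le\nu\Big(7\delta-\frac{|\xi|}{2\Lambda}\Big).$$

It follows that $|\xi|\le14\Lambda\delta<1/(4\Lambda)$ on the whole path. In particular the condition $|\xi|\le1$ is never violated.

On a segment, $(u,y)$ is an affine function of $t$. If the segment covered three consecutive points $t_j$, the second difference of $\gamma$ there would have norm less than $1/\Lambda$, contrary to Lemma 2(c). Every closed subinterval of $[0,1]$ of length $3/M$ contains three such points. ∎

### 5.3 Hard Training Sets

Call a training set *well separated* if $|d_p|\le5$ for all $p$ and some unit vector has inner product at least $1/3$ with every $d_p$. By Novikoff's bound, the perceptron rule started at zero makes at most $(5\cdot3)^2=225$ corrections on such a set.

**Theorem 2:** Let $h=\lfloor N/2\rfloor+1$.

(a) Let $N\ge1$ and $m\ge2$ satisfy $m^{\lceil N/2\rceil}\ge225$. There are a non-degenerate, well separated set of at most $h(m+1)$ patterns, positive offsets and an initial vector for which CSD with the midpoint rule needs at least $m^h/6$ epochs.

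(b) For every even $N\ge2$ there are a non-degenerate, well separated set of $3N/2$ patterns and an initial vector for which CSD needs at least $2^{N/2}/3$ epochs, for all offsets in $(0,1]$ and all Fast Moving steps. The patterns and the initial vector are rational, with bit length polynomial in $N$.

**Proof:** Take $k=\lceil N/2\rceil$. In each construction below the inputs may vary in an open set, so they can be chosen non-degenerate.

*One passage.* Add to the walls one driver within $\rho$ of $(1,0,0,-1)$, with offset at least $2L$, and start at $W_0$. The vector $(2,0,0,1)/\sqrt5$ shows that the set is well separated.

While the driver is BW, (6) holds with $\nu=\zeta=1$. By (7), the algorithm does not stop, $t$ increases, and the part of the path with $t\le1$ lasts at most $2L$. On that part, Lemma 3 bounds the inner product of the driver with $W$ by $L+\Lambda+2+\delta<2L$. So the driver stays BW until $t$ exceeds $1$. By Lemma 3 this takes at least $M/3$ epochs. For odd $N$ we have $h=k$, and (a) follows.

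*Repeated passages.* Let $N=2k$. Use $m$ drivers $g_j$, each within $\rho$ of $(\mu_j,0,4,-1)$, where

$$\mu_j=2(-1)^{j-1}\quad(j<m),\qquad \mu_m=(-1)^{m-1}.$$

The vector $(0,0,1,1)/\sqrt2$ shows that the set is well separated. The sum $c^{(j)}=g_j+\dots+g_m$ satisfies (6) with $\nu=m-j+1$ and $\zeta=(-1)^{j-1}$.

If $c=c^{(j)}$ and only walls are active, then (2) and (7) give $v_z\ge4\nu-6\nu\rho$. Moreover $g_i\cdot v\ge4v_z-(\sqrt5+\rho)|v|$ and $|v|\le5\nu$. Hence

$$4\nu\le g_i\cdot v\le25\nu\qquad\text{for every }i.\tag{8}$$

We now construct a path and the offsets of the drivers together, in $m$ stages, beginning at $W_0$. An odd stage $j$ starts with $t\in[0,1/4]$. Using $c^{(j)}$ and the walls alone, make Moving Near steps until the next segment, from $W$ to $W+n_Rv$, would pass beyond $t=3/4$. By (7) and the argument of Lemma 1, this happens after finitely many steps.

By (7), each stage spends time at most $2L$ in $0\le t\le1$. So Lemma 3 applies to the path, extended along this last segment for as long as $t\le1$. It shows that the segment ends before $t=3/4+3/M<1$.

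Choose the offset of $g_j$ so that its hyperplane cuts this segment at an interior point with $t>3/4$. Then make the Fast Moving step given by the midpoint rule. Even stages are symmetric: they start with $t\in[3/4,1]$ and end with $t\in(0,1/4)$.

It remains to verify that this path is the run of CSD for the chosen offsets. By (8), each $g_i\cdot W$ strictly increases along the path. Its initial value is $-1-2\delta$, and it gains more than $L$ before the first crossing. Thus the offsets are positive, and $g_i$ is BW until its chosen crossing. After that crossing it is never active and never blocks a step.

The line search also examines the untravelled end of the last segment of each stage $j$. We must show that no $g_i$ with $i>j$ is met there. Put $\nu=m-j+1\ge2$. That end has duration less than $6L/M$, so along it $g_i\cdot W$ gains less than

$$150\nu L/M\le2\nu L/3.$$

In stage $j+1$, the coordinate $t$ changes by more than $1/2$ before any driver is crossed. By (7) this takes time more than $L/3$, during which $g_i\cdot W$ gains more than

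$$4(\nu-1)L/3\ge2\nu L/3.$$

Both gains are measured from the same point, so $g_i$ is BW on the untravelled end.

The stages are therefore the phases of the run. Each has at least $M/6$ epochs by Lemma 3, for a total of at least $m^{k+1}/6$. There are fewer than $(k+1)(m+1)$ patterns, and $h=k+1$. This completes (a).

*Arbitrary offsets.* Let $N=2k$, $m=2$ and $z_0=6L/\rho$. Take the $3k$ patterns

$$(-a/L,\,-\beta,\,-b/z_0,\,1)\quad\text{(one for each piece of }f)\qquad\text{and}\qquad(1,\,0,\,-3L/z_0,\,-1),$$

with inputs perturbed by at most $\rho/(2z_0)$. Start at $(0,0,z_0,1+2\delta)$, with any offsets in $(0,\rho/2]$.

Translate the coordinate $z$ by $-z_0$. The initial vector becomes $W_0$, each wall acquires an offset within $\rho$ of $b$, and the driver acquires an offset of at least $2L$. This is the one-passage construction, so at least $2^k/3$ epochs are needed. Multiplying the initial vector and the offsets by $2/\rho$ only rescales the path, and so covers all offsets in $(0,1]$.

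Before perturbation, all these numbers are rational with $O(N)$ bits. Non-degeneracy requires that one nonzero polynomial in the inputs, of degree at most $N2^{3k}$, does not vanish. Any product grid with more points per coordinate than this degree contains such a choice. Hence polynomially many bits suffice. ∎

The initial vector in (b) has exponentially large norm. By rescaling, one may equally take it of unit norm and allow all offsets below a bound $2^{-O(N)}$.

**Corollary:** Let $\Psi(N,P)$ be the largest number of epochs of CSD with the midpoint rule, over all sets of at most $P$ patterns with $N$ inputs, all positive offsets and all initial vectors. There is an absolute constant $C$ such that, for $P\ge3N$,

$$\Big(\frac P{450N}\Big)^{\lfloor N/2\rfloor+1}\le\Psi(N,P)\le\Big(\frac{CP}N\Big)^{\lfloor N/2\rfloor+1}.$$

**Proof:** The upper bound follows from Theorem 1 and $\binom nj\le(en/j)^j$. For the lower bound put $m=\lfloor P/h\rfloor-1$, which is at least $P/(2N)$. If $m\ge225$, apply Theorem 2(a). Otherwise the claimed lower bound is less than one, and a single BW pattern already requires one epoch. ∎

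## 6 RANDOM PATTERNS

Throughout this section $P\ge N\ge2$, and we make the following assumption for some $\kappa\ge1$.

**Assumption R:** The triples $(x_p,T_p,\epsilon_p)$, $p=1,\dots,P$, are independent, and $\epsilon_p>0$. For each $p$ we have $\mathbb E|x_p|\le\kappa$. For each unit vector $w\in\mathbb R^N$, the variable $w\cdot x_p$ has a density bounded by $\kappa$.

A target may depend on its own input, and separability is not assumed. Two examples are:

- uniform samples from $[-1,1]^N$, labelled by any fixed rule, with $\kappa=\sqrt N$;
- arbitrary labelled inputs in the unit ball, with independent Gaussian noise of standard deviation $\sigma\le1$ added to each coordinate, and $\kappa=\max(1+\sqrt N,1/\sigma)$. Here the algorithm learns the perturbed set.

By Lemma 1, a long phase must contain many consecutive epochs with almost equal directions. We show that this requires many hyperplanes almost parallel to one direction, which is unlikely. Measuring progress over a window of iterations is an idea from the smoothed analysis of $k$-means (Arthur & Vassilvitskii, 2009; Manthey & Röglin, 2009).

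Put $Q=P+1$ and $\alpha=Q^{-N-1}$. Each input lies in any given hyperplane with probability zero. So the training set is almost surely non-degenerate, and all contact sets have at most $N$ elements.

### 6.1 Almost Parallel Hyperplanes

The direction of an epoch depends on the entire history of the run. The next lemma avoids this dependence by considering every direction that any run could use.

**Lemma 4:** Let $m\ge1$ be an integer, $\theta=\frac19Q^{-1-(3N+2)/m}$ and $\eta=(\theta/\kappa)^3$. With probability at least $1-\alpha$, in every epoch of every run, fewer than $m$ BR patterns outside the contact set satisfy

$$|d_p\cdot v|\le\eta\,|d_p|\,|v|.\tag{9}$$

**Proof:** First fix a unit vector $v=(w,w_0)$. Except with probability $\theta$ we have $|x_p|\le\kappa/\theta$. In that case (9) implies

$$|w\cdot x_p+w_0|\le2\theta^2/\kappa^2\le1/4.$$

If $|w|\le\theta/(2\kappa)$ this is impossible, because then $|w\cdot x_p|\le1/2$ and $|w_0|>3/4$. Otherwise $w\cdot x_p$ has density at most $2\kappa^2/\theta$, and the displayed event has probability at most $8\theta$. So (9) has probability at most $9\theta$.

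Now fix a set $J$ of $m$ indices and condition on all triples outside $J$. Consider epochs in which $J$ is disjoint from both the BW set and the contact set.

The BW set of such an epoch is that of an open cell in the arrangement of the hyperplanes outside $J$. Indeed, the offsets are positive, so multiplying $W$ by a number slightly larger than one removes all equalities and changes no classification. There are thus at most $Q^{N+1}$ possibilities for $c$. There are at most $Q^N$ possibilities for the span of the contact set.

Hence $v$ belongs to a list of at most $Q^{2N+1}$ nonzero vectors that depends only on the triples outside $J$. For each vector in the list, the probability that all $p\in J$ satisfy (9) is at most $(9\theta)^m$. Summing over the list and over $J$ gives at most $Q^{m+2N+1}(9\theta)^m=\alpha$. ∎

### 6.2 Expected Number of Epochs

We also need to bound the range over which $|v|$ can decrease.

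**Lemma 5:** Let $R=1+\kappa P/\alpha$. With probability at least $1-2\alpha$, every epoch of every run satisfies

$$\frac{\alpha}{2\kappa4^PR}\le|v|\le PR.$$

**Proof:** By Markov's inequality, all inputs have norm at most $R-1$, except with probability $\alpha$. On this event $|v|\le|c|\le PR$.

Fix a set $I$ of at most $N$ indices, and numbers $\zeta_p\in\{0,1,-1\}$ for $p\notin I$, not all zero. There are at most $4^P$ such choices. As a measurable function of the inputs in $I$, choose a unit vector $w\in\mathbb R^N$ and a number $w_0$ with $w\cdot x_p+w_0=0$ for all $p\in I$. Take $w_0=0$ if $I$ is empty.

Given those inputs, the sum $\sum_{p\notin I}\zeta_p(w\cdot x_p+w_0)$ has density at most $\kappa$. Except with total probability $\alpha$, all these sums therefore have absolute value at least $\alpha/(2\kappa4^P)$.

For a given epoch, take $I$ to be its contact set. Take $\zeta_p=2T_p-1$ for BW patterns and $\zeta_p=0$ otherwise. By (2), the sum equals $(w,w_0)\cdot c=(w,w_0)\cdot v$. On the first event $|(w,w_0)|\le R$, which gives the lower bound. ∎

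**Theorem 3:** Let $P\ge N\ge2$ and let Assumption R hold. The initial vector and the Fast Moving steps may depend on all the data. For every integer $m\ge1$, the expected number of epochs is at most

$$C\,\kappa^7\,(P+1)^{9+24N/m}\Big(\frac{e(N+m)}m\Big)^{2m},\tag{10}$$

where $C$ is an absolute constant. In particular, it is bounded by each of

$$\kappa^7P^9\exp\big(O(\sqrt{N\log N\log P})\big)\qquad\text{and}\qquad\kappa^7P^{O(1)}2^{O(N)}.$$

**Proof:** By (4), no run has more than $1/\alpha$ epochs. The exceptional events of Lemmas 4 and 5 therefore contribute at most $3$ to the expectation. Assume that neither occurs and that the set is non-degenerate.

Let $K=\lfloor(e(N+m)/m)^m\rfloor$. Consider $K+1$ consecutive epochs of one phase, with directions $v_0,\dots,v_K$ and contact sets $I_0,\dots,I_K$. We claim that

$$|v_i-v_j|>\eta|v_i|\quad\text{for some }i,j.\tag{11}$$

Suppose not. The union $U$ of the contact sets consists of BR patterns. For $p\in I_j$ and any $i$,

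$$|d_p\cdot v_i|=|d_p\cdot(v_i-v_j)|\le\eta\,|d_p|\,|v_i|.$$

Lemma 4 gives $|U\setminus I_i|<m$ for every $i$, and hence $|U|<N+m$. There are thus at most $\sum_{l<m}\binom{N+m}l\le K$ possible sets $U\setminus I_i$. By Lemma 1 these $K+1$ sets are distinct, a contradiction. This proves (11).

Now (11), the Cauchy–Schwarz inequality and Lemma 1 give

$$\eta^2|v_K|^2<|v_i-v_j|^2\le K\sum_{l<K}|v_l-v_{l+1}|^2\le K\big(|v_0|^2-|v_K|^2\big).$$

So within a phase, $\ln|v|^2$ falls by at least $\ln(1+\eta^2/K)\ge\eta^2/(2K)$ every $K$ epochs. By Lemma 5 it stays in an interval of length

$$\ell=O(P+N\ln Q+\ln\kappa)=O(\kappa Q^2).$$

Each of the at most $P$ phases therefore has at most $K(1+2K\ell/\eta^2)$ epochs. Since

$$\eta^{-2}=9^6\kappa^6Q^{6+6(3N+2)/m}\qquad\text{and}\qquad6(3N+2)\le24N,$$

the bound (10) follows. The two special cases come from $m=\lceil\sqrt{N\ln P/\ln N}\rceil$ and $m=N$. ∎

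The factor $\kappa^7$ in the first special case cannot be replaced by $\kappa^{o(1)}$. The one-passage construction with $m=2$ has $P=O(N)$ and tolerates independent uniform noise of magnitude $\rho/\sqrt N$ in each input coordinate. It then satisfies Assumption R with $\kappa=2^{O(N)}$, and still needs $2^{\Omega(N)}$ epochs.

## 7 CONCLUSIONS

We have turned the finite convergence theorem for constrained steepest descent, with exact search directions, into bounds on its number of epochs. The results are:

- the worst-case order $(\Theta(P/N))^{\lfloor N/2\rfloor+1}$ for $P\ge3N$, with an upper bound that needs neither separability nor non-degeneracy;
- a negative answer to the polynomial time hypothesis of Perantonis and Virvilis, valid from a suitable initial vector even for bounded patterns with a constant margin;
- under Assumption R, an expected number of epochs that is subexponential in $N$ when $P$ and $\kappa$ are polynomial in $N$, and polynomial in $P$ and $\kappa$ when $N=O(\log P)$.

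Two questions are not settled here:

- whether the expected number of epochs is polynomial in both $N$ and $P$ for natural distributions, such as uniform samples from a cube;
- whether the double search procedure, which Perantonis and Virvilis use to compute each direction, always terminates. Our bounds apply to any exact method for that step.
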